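# The Price of Optimal Task Generalisation in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that has learnt a world value function (WVF) can solve every task in its world without further learning, but it does so by maximising over all $k^n$ assignments of $k$ goals to $n$ agents. Since agents in a grid world interact only by colliding, one might expect this maximisation to factorise. We prove that it does not. Our main theorem shows that every sparse coordination graph, with arbitrary bounded integer costs over arbitrarily large domains, is exactly the WVF of a grid world, up to a shift and a scaling. The world has polynomial size, two kinds of agent, and a constant number of agents per variable. We deduce, with no complexity assumption, that any monotone network that infers optimal values from goal rewards needs $k^{\Omega(n)}$ gates in the worst case. This holds however the network is trained, and even if it may err by a constant fraction of the range of values. The exhaustive rule is therefore optimal among such networks, up to the constant in the exponent. We also prove a nearly matching conditional bound for arbitrary networks and policies, and an unconditional bound for per-agent value factorisations.

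## 1 Introduction

A warehouse keeps its floor plan for years, while the shelves that its robots must visit change by the minute. It is natural to train the robots once, at whatever expense, and then ask them to solve each new task immediately. Rosen et al. (2024) showed that this can be done optimally. They extend the world value functions (WVFs) of Nangue Tasse et al. (2020) to teams, and infer the optimal policy for any new goal rewards by maximising over joint goals. With $n$ agents and $k$ goals there are up to $k^n$ joint goals, and they leave scaling with the number of agents as a direction for future work.

There are good reasons to hope for something cheaper. If the agents never meet, the maximisation splits into $n$ maximisations over $k$ goals. A collision involves two agents in one place, and can often be avoided by waiting a step. Value factorisation methods are designed to exploit such structure (Sunehag et al., 2018; Rashid et al., 2018), and for decoupled dynamics Pezzetti et al. (2026) coordinate whole fleets with a single-agent policy. The known obstacles to task composition concern particular schemes, such as independent per-agent composition (Zhao & Li, 2026), or stochastic dynamics (Terrés-Caballero & van Hoof, 2026).

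The standard hardness results for path finding do not decide the matter either. Minimising total arrival time is a flow problem for interchangeable agents that vanish at their goals (Yu & LaValle, 2013; see Ma, 2026). It is NP-hard if they stay there (Ma, 2026), and for two teams on a grid with walls (Geft, 2023). However, NP-hardness is compatible with inference in time $2^{O(n)}\mathrm{poly}(k)$, which would be a vast improvement when shelves outnumber robots. For related objectives, planning is W[1]-hard in the number of agents on general graphs (Fioravantes et al., 2024), but fixed-parameter tractable on full grids and simple polygons (Eiben et al., 2023; Deligkas et al., 2026). All of these hardness results treat the map as part of the input, and they give lower bounds only under complexity assumptions.

In this work, we show that collisions alone make multi-agent WVFs *universal*: every sparse coordination graph is exactly the WVF of a deterministic grid world with two fleets of homogeneous agents (Theorem 1). We use this to determine the worst-case cost of monotone zero-shot inference, which is $k^{\Theta(n)}$ (Theorem 2). The world is fixed, only the goal rewards vary, and pretraining is unlimited. To our knowledge, neither an exact representation theorem nor an unconditional bound of this kind was known. We then treat arbitrary inference rules (Theorem 3) and per-agent value functions (Theorem 4).

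## 2 Background

We use the grid world of Rosen et al. (2024), with interior walls allowed. A *world* is a set of $N$ free cells in $\mathbb Z^2$. At each step, every agent moves to an adjacent free cell or stays. Two agents may not occupy the same cell or exchange cells, and a joint action that would cause this leaves the state unchanged. A central controller chooses all actions.

The agents are divided into *fleets*. Members of a fleet are homogeneous, sharing their goal cells and their rewards. An agent terminates by taking the stay action on a goal of its fleet. We consider two fleets, with $k$ goals in total.

Each step before termination gives an agent reward $-1$, and a *task* $r$ assigns a terminal reward to each goal. A *plan* is a collision-free trajectory in which every agent $i$ terminates, say at time $T^i$ and goal $g^i$. Its return is $\sum_i(r(g^i)-T^i)$, and $V_r^*(\mathbf s)$ is the best return from the joint state $\mathbf s$.

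For a reachable joint goal $\mathbf g$, the optimal WVF $\bar V^*(\mathbf s,\mathbf g)$ of the task $r=0$ is the best return of a plan that ends at $\mathbf g$. When no agent has yet terminated, the inference rule of Rosen et al. (2024) reads

$$V_r^*(\mathbf s)=\max_{\mathbf g}\Big\{\bar V^*(\mathbf s,\mathbf g)+\sum_{i=1}^n r(g^i)\Big\}.\tag{1}$$

A *binary task* is a set $D$ of desirable goals, with $r=0$ on $D$ and $r=-1$ elsewhere. We write $V_D^*$ for its optimal value, and $[q]=\{1,\dots,q\}$.

## 3 Universality of World Value Functions

### 3.1 Coordination Graphs as Grid Worlds

Coordination graphs describe a team objective as a sum of local terms (Guestrin et al., 2001; Kok & Vlassis, 2006).

**Definition 1.** *Let $d,q\ge2$. A $d$-sparse coordination graph is a function $\Psi(z)=\sum_e\psi_e(z)$ on $[q]^m$. Each term $\psi_e$ takes values in $\{0,\dots,d\}$ and depends on a nonempty set of at most $d$ variables, called its scope. Each variable lies in at most $d$ scopes.*

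The terms are arbitrary tables and the scopes need have no geometric structure. Nevertheless, a planar arrangement of walls reproduces $\Psi$ exactly. All proofs are in the appendix.

**Theorem 1.** *Fix $d\ge 2$, and let $\Psi$ be a $d$-sparse coordination graph on $[q]^m$. There is a two-fleet grid world with $n=O(m)$ agents, at most $2mq+n$ goals and $O(m^2q^{3d})$ cells, together with an integer $\tau$, joint states $\mathbf s$ and $\mathbf s(z)$, joint goals $\mathbf g(z)$ and distinct goals $g_{i,a}$ for $(i,a)\in[m]\times[q]$, such that:*

*(i) $\bar V^*(\mathbf s,\mathbf g(z))=-\tau-2\Psi(z)$ for all $z\in[q]^m$;*

*(ii) for every task $r$ with values in $[-1,0]$ on the goals $g_{i,a}$ and zero elsewhere,*
$$V_r^*(\mathbf s)=-\tau+\max_{z\in[q]^m}\Big\{\sum_{i=1}^m r(g_{i,z_i})-2\Psi(z)\Big\};$$

*(iii) $V_0^*(\mathbf s(z))=-\tau-2\Psi(z)$ for all $z\in[q]^m$.*

*In $\mathbf s(z)$ and $\mathbf g(z)$, each variable sets the cells of two agents, and all other agents have fixed cells. The number $n$ depends only on $d$, $m$ and the scopes, while $\tau$ and $\mathbf s(z)$ do not depend on the values of the terms.*

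The essential point is that the number of agents does not grow with $q$. A constant number of agents can look up an entry of an arbitrary $q\times q$ table simply by avoiding each other.

### 3.2 Outline of the Construction

The world is a network of crossing roads. One fleet travels east and the other north. Each agent has its own band of lanes, and its choice of lane represents a value. Road lengths are chosen so that two crossing agents collide unless their lanes satisfy a prescribed inequality. Encoding inequalities by crossing paths goes back to grid tiling reductions (Marx & Sidiropoulos, 2014; Chitnis, 2023), and measuring delay against a potential is standard in path finding (e.g. Ma, 2026).

An arbitrary table needs more than inequalities. We place a short detour on each lane, at a position that encodes a table entry, and crossing agents detect whether it has been passed. This creates three difficulties. An agent can skip a detour by changing lane. It can evade any one comparison by waiting. Finally, since the grid is bipartite, a single wait changes its parity relative to every agent that has not waited.

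We prevent lane changes with a cycle of four inequalities. We repair parity with a gadget that forces exactly one wait. We then repeat every comparison for all small patterns of delay, so that evading a term costs more than paying it.

## 4 Limits of Task Generalisation

### 4.1 Monotone Inference

**Definition 2.** *A monotone circuit takes the rewards $r(g)$ and real constants as inputs. Each gate applies an arbitrary function $\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments.*

The circuit may depend in any way on the world and the joint state, so pretraining is unrestricted. Rule (1) is such a circuit, with $O(nk^n)$ gates. The model also contains variable elimination, the maximum over a policy library used in generalised policy improvement (Barreto et al., 2017), compositions by minimum, maximum and log-sum-exp, and networks of any depth with nonnegative weights and nondecreasing activations.

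**Theorem 2.** *There is an $\varepsilon>0$ with the following property. For all sufficiently large $n$ and all $k\ge n^{1/\varepsilon}$, there is a two-fleet grid world with at most $n$ agents, $k$ goals and $k^{1/\varepsilon}$ cells, and a joint state $\mathbf s$, such that every monotone circuit computing $V_D^*(\mathbf s)$ to within $\varepsilon n$ for all binary tasks $D$ has at least $k^{\varepsilon n}$ gates.*

Both parameters have the best possible order. The exponent matches (1), and a constant output achieves error $n/2$, because binary tasks change the value by at most $n$.

To prove the theorem, we use Theorem 1 to build a world whose best joint goals form a code. We then apply the approximation method of Razborov (1985), extended to real gates by Pudlák (1997). Our use of limited independence and spread families follows Harnik & Raz (2000) and Cavalar et al. (2022). Garg et al. (2018) prove related bounds for abstract constraint problems.

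### 4.2 Arbitrary Inference

A Boolean circuit accounts for both the stored parameters and the computation of an arbitrary inference rule. Here we need the non-uniform exponential time hypothesis (ETH): for some $\eta>0$, 3-SAT on $\nu$ variables has no circuits of size $O(2^{\eta\nu})$.

**Theorem 3.** *Assume non-uniform ETH. There is an $\varepsilon>0$ such that, for every sufficiently large fixed $n$, there is a sequence of two-fleet grid worlds with at most $n$ agents, $k\to\infty$ goals, $O(k^{12})$ cells and joint states $\mathbf s$, for which Boolean circuits of size $O(k^{\varepsilon n/\log n})$ can neither (i) map every binary task $D$ to $V_D^*(\mathbf s)$, nor (ii) map every binary task and joint state to an optimal joint action.*

The proof routes a formula through a fixed permutation network, an idea taken from Curticapean et al. (2025). Theorems 2 and 3 also hold for any larger fixed penalty on undesirable goals. Their proofs use only upper bounds on values, together with plans that incur no penalty.

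### 4.3 Per-Agent Value Functions

We finally consider factorising the value of the single task $r=0$. A *$b$-bit factorisation* gives each agent $i$ a table $E_i$ with a $b$-bit entry for each cell. It estimates $V_0^*(\mathbf s)$ by $\mathrm{Mix}(\theta,\mathbf s,E_1(s^1),\dots,E_n(s^n))$. The mixer is any fixed function, while its parameters $\theta$ and the tables may depend on the world.

**Theorem 4.** *There is a constant $n_0$ such that, for every $q\ge2$, there is a family of two-fleet grid worlds with $n_0$ agents and $N=O(q^6)$ cells with the following property. Any factorisation scheme with at most $q^2/2$ parameter bits and error less than $1$ throughout the family has*
$$b\ \ge\ \frac{q^2}{2(4q+n_0)}=\Omega(N^{1/6}).$$

For agents that cannot collide, $O(\log N)$ bits per entry and a sum suffice.

## 5 Conclusion

We have shown that the WVFs of two fleets in a grid world contain every sparse coordination graph. The exponential cost of the method of Rosen et al. (2024) is therefore inherent, unconditionally for monotone inference and conditionally for all inference. Our proofs never use obstruction by terminated agents. They therefore also apply when agents vanish at their goals, a setting in which one fleet is tractable.

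These are worst-case results. The constants are large, the walls are carefully placed, and the errors that we exclude are small compared with total travel time. Theorem 3 also loses a factor of $\log n$ in the exponent. It remains to identify natural classes of layouts in which optimal task generalisation scales.

## A Appendix

### A.1 Proofs & Supporting Lemmas for Universality

Throughout this section, let
$$Q=q^d,\qquad M=2d^2+1,\qquad \Lambda=2M+2.$$
Note that $2(d+1)<M$.

#### A.1.1 Road Networks

A *layout* has a list of horizontal *bands*, numbered from south to north, and a list of vertical bands, numbered from west to east. Numbering starts at zero. The first and last band of each list are *margins*. Every other band belongs to one agent, and we use the same name for both. The horizontal and vertical agents form the two fleets.

Each band has $Q$ lanes, numbered northwards or eastwards. Lanes cross at *junctions*, and neighbouring junctions are joined by *corridors*. A horizontal band $H$ and a vertical band $B$ cross in a *block*. We write its junctions as $(x,y)$, where $x$ is the lane of $H$ and $y$ is the lane of $B$.

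Each block has an integer *level* $\ell\in[-M,M]$ and one of four types. These define a function $\lambda$ on its junctions:

| Type | $\lambda(x,y)$ |
|---|---|
| flat | $\ell$ |
| inert | $\ell+\Lambda(2(y-x)+1)$ |
| test $H\preceq B$ | $\ell+\Lambda\max(0,y-x+1)$ |
| test $B\preceq H$ | $\ell-\Lambda\max(0,x-y+1)$ |

Each band $Z$ has a *parity* $o_Z\in\{0,1\}$, and every block must satisfy
$$\ell\equiv o_H+o_B\pmod 2.\tag{2}$$
Finally, a corridor along a lane of a horizontal agent may carry a *bump*, whose size is an even integer in $[0,2M]$.

**From a layout to a world.** Let $\Gamma=6\Lambda Q$ and $K=2\Gamma$. A band $Z$ with number $i$ has offset $\omega_Z=\Gamma i+o_Z$. For a junction $p$ in the block of $H$ and $B$, put
$$\delta(p)=\omega_B-\omega_H+\lambda(p).$$
This is even by (2). For a corridor $pp'$, put $\Delta=|\delta(p)-\delta(p')|$. The table and the bound $|\lambda+o_B-o_H|\le2\Lambda Q$ give three facts:

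- $\delta$ is nondecreasing eastwards and nonincreasing northwards.
- Either $\Delta=0$ or $\Lambda\le\Delta\le10\Lambda Q$.
- $\Delta\ne0$ on every corridor between different blocks.

Number all vertical lanes by $u=1,2,\dots$ and all horizontal lanes by $v=1,2,\dots$, and place their junction at the cell $(Ku,Kv)$. Vertical corridors are straight and have length $K$. A horizontal corridor has length $K+\xi$, where $\xi$ is $\Delta$ plus the size of its bump. If $\xi>0$, it runs two steps east, $\xi/2$ north, two east, $\xi/2$ south, and then east. Since $\xi<K$, these detours create no extra adjacencies.

Define the *schedules* of a horizontal agent $H$ and a vertical agent $B$, at every junction $p$, by
$$t_H(p)=K(u+v)+\delta(p)+\omega_H,\qquad t_B(p)=K(u+v)+\omega_B.$$
Let $\Phi=1+\max_p\{K(u+v)+|\delta(p)|\}$. Extend each lane of each agent $Z$ straight outwards at both ends. Its *start cell* lies $t_Z(p)$ steps before its first junction $p$. Its *exit cell* lies $\Phi-(t_Z(p')-\omega_Z)$ steps after its last junction $p'$. Both lengths are positive, and all remaining cells are walls. For fixed $d$ and $n$ agents, there are $O(n^2Q^3)$ free cells.

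Each agent will begin on one of its own start cells, and the goals of a fleet will be exit cells of that fleet. If $Z$ is at a junction $p$ at time $t$, its *delay* is $t-t_Z(p)$. Its *final delay* is $T^Z-\tau_Z$, where $\tau_Z=\Phi+\omega_Z$. It is *on course* if its final delay is less than $\Lambda$.

**Lemma 1.** *The following hold in every plan.*

*(i) An agent's delay is nonnegative, nondecreasing in time, and at most its final delay. Crossing a bump raises it by at least the size of the bump.*

*(ii) An agent on course passes between junctions only northwards or eastwards, and changes lane only between junctions of one block with equal $\lambda$. Hence it stays in its band, its lane never decreases, and its lane is constant in each inert block.*

*(iii) Visits by $H$ and $B$ to a junction $p$ of their common block, with delays $\rho_H$ and $\rho_B$, are simultaneous if and only if $\rho_B-\rho_H=\lambda(p)$.*

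*(iv) If an agent moves as in (ii) and never turns back, its delay is the number of its waits so far plus the total size of the bumps it has crossed. The same holds for its final delay.*

*Proof.* The first delay is nonnegative by the choice of start cells. The quantity $t_Z(p)-\omega_Z$ is the same for all agents of a fleet. Hence, whichever exit of its fleet an agent uses, its final delay is at least its last delay.

Between consecutive visits to the same junction, the delay increases. Between consecutive visits to neighbouring junctions, it changes by at least the corridor length minus the change in schedule. This difference is:

| | east | north | west or south |
|---|---|---|---|
| horizontal agent | bump | $\Delta$ | at least $K$ |
| vertical agent | $\Delta$ + bump | $0$ | at least $K$ |

Direct travel attains these bounds, and each wait adds one. This proves (i) and (iv). It also proves (ii), because $K$ and every nonzero $\Delta$ are at least $\Lambda$. Part (iii) holds since $t_H(p)-t_B(p)=\lambda(p)$ in the common block. □

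For an agent $Z$ on course and a crossing band $Z'$, let $\mathrm{in}(Z,Z')$ and $\mathrm{out}(Z,Z')$ be the lanes in which $Z$ enters and leaves their common block.

**Lemma 2.** *Suppose that $H$ and $B$ are on course, and that their delays are constant in their common block, with $\rho_B-\rho_H=\ell$. Then the block is not flat. If it is a test $Z\preceq Z'$, then $\mathrm{out}(Z,Z')\le\mathrm{in}(Z',Z)$.*

*Proof.* One agent crosses the block from west to east and the other from south to north, so by planarity they share a junction $(x,y)$. They do not collide, so Lemma 1(iii) gives $\lambda(x,y)\ne\ell$. Hence the block is not flat.

In a test $H\preceq B$, it follows that $x\le y$. For $y'\ge y$, a move north from $(x,y')$ changes $\lambda$, so $H$ leaves in lane $x$. For $x'\le x$, a move east into $(x',y)$ changes $\lambda$, so $B$ entered in lane $y$.

In a test $B\preceq H$, we have $y\le x$. For $x'\ge x$, a move east from $(x',y)$ changes $\lambda$. For $y'\le y$, so does a move north into $(x,y')$. Thus $B$ leaves in lane $y$ and $H$ entered in lane $x$. □

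#### A.1.2 Gadgets

The agents introduced below are arranged in groups between the margins, in the following order.

- **South to north:** guard agents $A$; brakes of guards; decoders $F$; brakes of lower connectors; principals; brakes of upper connectors; decoders $F'$.
- **West to east:** guard agents $B$; links $J,J'$; lower connectors; upper connectors; guard agents $C$.

The *centre* is the region between the last guard band $B$ and the first guard band $C$. The *midline* separates the lower connectors from the upper connectors. Unless specified otherwise, blocks in a margin are flat and all other blocks are inert, with level $0$ or $1$ as (2) requires. Margins, principals, decoders and links have parity $0$.

Every agent has a *nominal delay*, which is zero unless specified. The *excess* of a set of agents in a plan is its total final delay minus its total nominal delay.

**Brakes.** For $w\in\{0,1\}$, a *$w$-braked* vertical agent $B$ has nominal delay $w$. If $w=0$, its brake is empty. If $w=1$, its brake consists of three new horizontal agents $X_1,X_2,X_3$, in this order. They meet $B$ in flat blocks of levels $1,0,0$, and have parities $1-o_B,o_B,o_B$.

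**Lemma 3.** *A $w$-braked agent and its brake have nonnegative total excess. If the excess is zero, the agent has final delay $w$, delay $0$ in all blocks before the brake, and delay $w$ in all blocks after it.*

*Proof.* The case $w=0$ is immediate. Let $w=1$, and suppose that the total final delay is at most $1$. If $B$ has final delay zero, then so does one of $X_2,X_3$, contradicting Lemma 2. So $B$ has final delay $1$ and the other three have final delay $0$. By Lemma 2, $B$ has delay $0$ somewhere in its block with $X_1$, and delay $1$ somewhere in its block with $X_2$. Delays are nondecreasing, which completes the proof. □

A *gadget* is a set of new agents attached to at most $d+1$ other horizontal agents, its *hosts*. It meets each host in two tests, its *west site* and *east site*. A *tuning* prescribes a host delay in $\{0,\dots,M-1\}$ for each site. The gadget is *engaged* if its excess is zero, its hosts are on course, and they have the prescribed delays throughout the sites.

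**Guards.** A guard has one host $H$, of parity $0$, and a tuning $(\alpha,\beta)$. Let $w=(\alpha+\beta)\bmod2$. The guard consists of a horizontal agent $A$, a $w$-braked vertical agent $B$ with its brake, and a vertical agent $C$. It has the tests
$$A\preceq B,\qquad B\preceq H,\qquad H\preceq C,\qquad C\preceq A,$$
of levels $0$, $w-\alpha$, $-\beta$ and $0$. Giving $A,B,C$ parity $\beta\bmod2$ satisfies (2).

**Lemma 4.** *A guard has nonnegative excess. If it is engaged, its host keeps one lane from entering the west site until leaving the east site, and hence throughout the centre.*

*Proof.* The first claim follows from Lemma 3. If the guard is engaged, then $A$ and $C$ have delay zero, while $B$ has delay $0$ at $A$ and $w$ at $H$. Lemma 2 therefore applies to all four tests. Also, $C$ meets only inert blocks between $A$ and $H$, as does $A$ between $B$ and $C$. Therefore
$$\begin{aligned}
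\mathrm{out}(A,B)&\le\mathrm{in}(B,A)\le\mathrm{out}(B,H)\le\mathrm{in}(H,B)\le\mathrm{out}(H,C)\\
&\le\mathrm{in}(C,H)=\mathrm{out}(C,A)\le\mathrm{in}(A,C)=\mathrm{out}(A,B).
\end{aligned}$$
Equality holds throughout. □

**Amplification.** An *amplified* gadget has $(d+1)M$ *rounds*. Each round contains $M$ copies of the gadget for every tuning, all on the same hosts. The bands of the west sites are arranged in order of rounds, and so are those of the east sites.

**Lemma 5.** *Suppose that every copy has nonnegative excess. If each host has final delay less than $M$, and the amplified gadget has excess less than $M$, then some copy is engaged.*

*Proof.* A host *disturbs* a round if its delay is not constant over its west sites in that round, or not constant over its east sites. It visits these groups of sites in disjoint time intervals, so it disturbs at most $M-1$ rounds. Some round is therefore undisturbed by every host. In that round, $M$ copies have the tuning that matches the actual delays. Their excesses are nonnegative integers with sum less than $M$, so one is zero. □

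**Checks.** Let $R\subseteq[Q]^h$, where $1\le|R|\le Q$ and $h\le d+1$, and fix a surjection $(f_1,\dots,f_h):[Q]\to R$. A check for $R$ has distinct principals $H_1,\dots,H_h$ as hosts, and a tuning $(\alpha_j,\beta_j)_{j\le h}$. It consists of the following agents, with connectors arranged in order of $j$.

1. Two horizontal *decoders* $F,F'$, each with nominal delay $2h$ and its own amplified guard.
2. Two vertical *links* $J,J'$, with tests $F\preceq J$, $J\preceq F'$, $F'\preceq J'$ and $J'\preceq F$, all of level $0$.
3. For each $j$, a $w_j$-braked *lower connector* $L_j$ of parity $0$, where $w_j=\alpha_j\bmod2$. It meets $F$ in a flat block of level $-2(j-1)$, and $H_j$ in a test $L_j\preceq H_j$ of level $w_j-\alpha_j$. For every $x$, the corridor entering the junction $(x,f_j(x))$ of this flat block from the west has a bump of size $2$.
4. For each $j$, a $w_j'$-braked *upper connector* $U_j$ of parity $w_j'=\beta_j\bmod2$. It meets $H_j$ in a test $H_j\preceq U_j$ of level $-\beta_j$, and $F'$ in a flat block of level $w_j'-2j$. For every $x$, the corridor leaving the junction $(x,f_j(x))$ of this flat block to the east has a bump of size $2$.

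The brakes of the connectors belong to the check. All the levels satisfy (2).

**Lemma 6.** *A check has nonnegative excess. If it is engaged, the lanes in which its hosts cross the midline form a tuple of $R$.*

*Proof.* Suppose that $F$ and its amplified guard have total excess at most zero. The guard has nonnegative excess, so its excess and the final delay of $F$ are each at most $2h<M$. By Lemmas 4 and 5, $F$ keeps one lane throughout the centre. That lane has $h$ bumps, so the final delay of $F$ is at least $2h$. The total excess is thus exactly zero, and the delay of $F$ at each junction of the centre is twice the number of these bumps that it has passed. The same holds for $F'$. With Lemma 3, this shows that every part of the check has nonnegative excess.

Now let the check be engaged, so that every part has zero excess. Let $F$ and $F'$ use lanes $x$ and $x'$ in the centre. The links precede all their bumps, so Lemma 2 applies to the four link tests. Since $J'$ meets only inert blocks between the decoders,
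$$x\le\mathrm{in}(J,F)\le\mathrm{out}(J,F')\le x'\le\mathrm{in}(J',F')=\mathrm{out}(J',F)\le x.$$
Hence $x'=x$.

The agents $F$ and $L_j$ share a junction $(x,y)$, at which $L_j$ has delay $0$. If $y<f_j(x)$, then $F$ has delay $2(j-1)$ there, and they collide by Lemma 1(iii). So $y\ge f_j(x)$.

Similarly, $F'$ and $U_j$ share a junction $(x,y')$, at which $U_j$ has delay $w_j'$. If $y'>f_j(x)$, then $F'$ has delay $2j$ there, and they collide. So $y'\le f_j(x)$.

Applying Lemma 2 at the two sites of $H_j$ now gives
$$f_j(x)\le\mathrm{out}(L_j,H_j)\le\mathrm{in}(H_j,L_j)\le\mathrm{out}(H_j,U_j)\le\mathrm{in}(U_j,H_j)\le f_j(x).$$
Thus $H_j$ crosses the midline in lane $f_j(x)$. □

#### A.1.3 Proof of Theorem 1

**Construction.** The principals are two horizontal agents $P_i,\bar P_i$ for each variable $i$, and one horizontal agent $W_e$ for each term $e$. We add the following.

- For each $i$, an amplified check on $(P_i,\bar P_i)$ for the relation $\{(a,q+1-a):a\in[q]\}$.
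- For each $e$, an amplified check on $W_e$ and the agents $P_i$ with $i$ in the scope of $e$. Its tuples give those $P_i$ any lanes $z_i\in[q]$, and give $W_e$ the lane $1+\psi_e(z)$.
- For each $e$ and each lane $x$ of $W_e$, a bump of size $2\min(x-1,d)$ on the corridor that crosses the midline.
- For each $i$, a single guard on $P_i$ with tuning $(0,0)$. We also make the east margin block of $P_i$ inert.

The goals are the exits of lanes $1,\dots,q$ of each $P_i$ and $\bar P_i$, and the exit of lane $Q$ of every other agent. Let $g_{i,a}$ be the exit of lane $a$ of $P_i$.

In $\mathbf s$, every agent starts on its lane $1$. In $\mathbf s(z)$, the agents $P_i$ and $\bar P_i$ start instead on lanes $z_i$ and $q+1-z_i$. In $\mathbf g(z)$, they finish on those lanes, and all other agents finish on lane $Q$.

Let $\tau$ be the sum of all the $\tau_Z$ and all nominal delays. There are at most $dm$ terms, and the number of agents in each amplified check is bounded in terms of $d$. This gives the stated sizes. The values of the terms affect only the bumps, which proves the last sentence of the theorem.

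**Attaining the stated values.** Fix $z$. Assign lanes $z_i$, $q+1-z_i$ and $1+\psi_e(z)$ to $P_i$, $\bar P_i$ and $W_e$. In each check, choose $x$ so that $(f_j(x))_j$ lists the lanes of the hosts. Assign lane $x$ to $F,F',J,J'$ and lane $f_j(x)$ to $L_j,U_j$. The agents $A,B,C$ of each guard take the lane of its host, and all agents $X_1,X_2,X_3$ take lane $1$.

Starting from $\mathbf s$ or $\mathbf s(z)$, each agent moves to its assigned lane in its first margin block. It follows that lane, and then moves to its lane in $\mathbf g(z)$ in its last margin block. Each $1$-braked agent waits once, in the corridor just after its block with $X_1$. There are no other waits. By Lemma 1(iv), $W_e$ has final delay $2\psi_e(z)$, and every other agent has its nominal delay.

Agents of one fleet share no cell, and agents of different fleets share exactly one junction. In each test the two lanes are equal. Hence $|\lambda-\ell|\ge\Lambda$ at the shared junction of every test or inert block. Since $|\rho_B-\rho_H-\ell|\le2M<\Lambda$, no collision occurs there. In the flat blocks we have:

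| Block | level | actual $\rho_B-\rho_H$ |
|---|---|---|
| $X_1$ and its braked agent | $1$ | $0$ |
| $X_2$ or $X_3$ and its braked agent | $0$ | $1$ |
| $F$ and $L_j$ | $-2(j-1)$ | $-2j$ |
| $F'$ and $U_j$ | $w_j'-2j$ | $w_j'-2(j-1)$ |

So this is a plan. It ends at $\mathbf g(z)$, and its return is
$$-\tau+\sum_i r(g_{i,z_i})-2\Psi(z).\tag{3}$$

**No plan does better.** Take any plan from $\mathbf s$ or from some $\mathbf s(z^\circ)$, and a task as in (ii). Its return is $-\tau$, minus the total excess, plus the terminal rewards. The principals, amplified checks and single guards partition the agents, and each has nonnegative excess.

Call a principal or an amplified check *bad* if its excess is at least $M$, and let $b$ be the number of bad ones. A variable $i$ is *broken* if $P_i$, $\bar P_i$ or their joint amplified check is bad. A term $e$ is broken if $W_e$ or its amplified check is bad, or if its scope contains a broken variable. At most $b$ variables and $db$ terms are broken.

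For unbroken $i$, let $z_i$ be the lane of $P_i$ at the midline. By Lemmas 5 and 6, $z_i\in[q]$, and $\bar P_i$ crosses the midline in lane $q+1-z_i$. For broken $i$, choose $z_i\in[q]$ arbitrarily. We now account for disjoint contributions to the return.

- The bad principals and checks have total excess at least $Mb$.
- For unbroken $e$, Lemmas 5 and 6 place $W_e$ in lane $1+\psi_e(z)$ at the midline. Its excess is therefore at least $2\psi_e(z)$. The broken terms contribute at most $2d^2b$ to $2\Psi(z)$.
- For unbroken $i$, suppose first that $P_i$ and its single guard both have zero excess. Then the guard is engaged. All later blocks of $P_i$ are inert, so it finishes at $g_{i,z_i}$. Otherwise their total excess is at least $1$. In both cases, the terminal reward of $P_i$ minus this excess is at most $r(g_{i,z_i})$.
- For broken $i$, the terminal reward of $P_i$ is at most $0\le r(g_{i,z_i})+1$.

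All other terminal rewards are at most zero. The return is therefore at most
$$-\tau+\sum_i r(g_{i,z_i})-2\Psi(z)-b(M-2d^2-1),$$
which equals (3). This proves (ii).

For (i), let $r=0$ and suppose that the plan ends at $\mathbf g(z^\circ)$. The lanes of agents on course never decrease, so each unbroken $i$ satisfies $z_i\le z_i^\circ$ and $q+1-z_i\le q+1-z_i^\circ$. Hence $z_i=z_i^\circ$. Choosing $z_i=z_i^\circ$ for the broken variables as well bounds the return by $-\tau-2\Psi(z^\circ)$. For (iii), a plan that starts at $\mathbf s(z^\circ)$ satisfies both inequalities in reverse, with the same conclusion. □

### A.2 Proofs & Supporting Lemmas for Task Generalisation

#### A.2.1 Monotone Inference

Let $m$ be sufficiently large, $q\ge m^{20}$ and $t=\lfloor m/400\rfloor$. Identify $[q]$ with $\mathbb Z_q$. We regard a word $c\in\mathbb Z_q^{4m}$ as the subset $\{(j,c_j):j\in[4m]\}$ of $\Omega=[4m]\times\mathbb Z_q$.

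**Lemma 7.** *There is a map $u\mapsto c(u)$ from $\mathbb Z_q^m$ to $\mathbb Z_q^{4m}$ in which each $c_j$ is a sum of six coordinates of $u$, repetitions allowed, and each coordinate is used $24$ times, such that for uniform $u$,*
$$\Pr[T\subseteq c(u)]\le q^{-|T|}\quad\text{whenever }T\subseteq\Omega,\ |T|\le2t.$$

*Proof.* Assign the $24m$ summands to coordinates uniformly at random, with $24$ for each coordinate. For $1\le j\le m/200$, the probability that some $j$ sums involve at most $3j$ coordinates is at most
$$\binom{4m}{j}\binom{m}{3j}\Big(\frac{3j}{m}\Big)^{6j}\le\big(108e^4(j/m)^2\big)^j\le6^{-j}.$$
These bounds sum to less than one, so some assignment avoids all these events. Among any $j\le2t$ of its sums, some coordinate then occurs exactly once. The sum containing it is uniform and independent of the other $j-1$. By induction, the $j$ sums are jointly uniform. □

Let $p=q^{-1/2}$, $\kappa=2t/p$ and $L=\lfloor q^{1/10}\rfloor$. Let $Y\subseteq\Omega$ be the union of $L$ independent random sets, each containing every element independently with probability $p$. Then $Y$ contains the elements independently, each with probability between $p$ and $q^{-2/5}$.

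**Lemma 8.** *Let $\mu$ be a distribution on subsets $S\subseteq\Omega$ of size at most $2t$, with $\Pr[W\subseteq S]\le\kappa^{-|W|}$ for every $W$. Then $Y$ contains a set in the support of $\mu$ with probability at least $1-q^{-m}$.*

*Proof.* For one of the $L$ random sets $Y_0$, let $X=\sum_S\mu(S)p^{-|S|}\mathbb 1_{S\subseteq Y_0}$. Then $\mathbb EX=1$. For independent $S,S'\sim\mu$,
$$\mathbb EX^2=\mathbb E\,p^{-|S\cap S'|}\le\mathbb E_S\sum_{W\subseteq S}(p\kappa)^{-|W|}\le\Big(1+\frac1{2t}\Big)^{2t}<3.$$
By Cauchy–Schwarz, $\Pr[X>0]\ge1/3$. All $L$ trials fail with probability at most $(2/3)^L\le q^{-m}$. □

**Lemma 9.** *Let a monotone circuit take a set $D\subseteq\Omega$ as input, encoded by $0$ on $D$ and $-1$ elsewhere. Suppose that, for some threshold $a$, its output is at least $a$ on every codeword $c(u)$, and less than $a$ whenever $\max_u|c(u)\cap D|<3m$. Then it has at least $q^{t/3}$ gates.*

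*Proof.* Say that a monotone set function $f$ has *width $j$* if every $D$ contains a set $T$ with $|T|\le j$ and $f(T)=f(D)$. We assign to each node $v$ a monotone approximation $\tilde v$ of width $t$. Inputs and constants approximate themselves.

For a gate $v=\varphi(v_1,v_2)$, let $h=\varphi(\tilde v_1,\tilde v_2)$, which has width $2t$. For $|T|\le t$, let $\theta(T)$ be the largest number satisfying
$$\Pr[h(T\cup Y)\ge\theta(T)]\ge1-q^{-m}.$$
Define $\tilde v(D)=\max\{\theta(T):T\subseteq D,\ |T|\le t\}$.

*Errors on $Y$.* If $\tilde v(Y)>h(Y)$, then some $T\subseteq Y$ with $|T|\le t$ has $h(T\cup Y)<\theta(T)$. There are at most $q^{2t}$ subsets of $\Omega$ of size at most $t$, so
$$\Pr[\tilde v(Y)>h(Y)]\le q^{2t-m}.\tag{4}$$

*Errors on codewords.* Let $\mathcal E$ be the event $\tilde v(c)<h(c)$, where $c=c(u)$ and $u$ is uniform. We claim that
$$\Pr[\mathcal E]\le q^{-t/3}.\tag{5}$$
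Assume that $\Pr[\mathcal E]>0$. For each codeword choose $S(c)\subseteq c$ with $|S(c)|\le2t$ and $h(S(c))=h(c)$. Take an inclusion-maximal $T$ such that
$$\Pr[T\subseteq S(c)\mid\mathcal E]\ge\kappa^{-|T|}.$$
Such a set exists because $\emptyset$ qualifies, and it has size at most $2t$.

Condition on $\mathcal E$ and on $T\subseteq S(c)$. By maximality of $T$, the distribution of $S(c)\setminus T$ satisfies the hypothesis of Lemma 8. Let $c^*$ minimise $h$ among the codewords that meet both conditions. With probability at least $1-q^{-m}$, the set $T\cup Y$ contains $S(c)$ for one of these codewords, and then $h(T\cup Y)\ge h(c^*)$.

If $|T|\le t$, this gives $\tilde v(c^*)\ge\theta(T)\ge h(c^*)$, contradicting $\mathcal E$. So $|T|>t$. Lemma 7 gives $\kappa^{-|T|}\le q^{-|T|}/\Pr[\mathcal E]$, and (5) follows since $\kappa/q\le q^{-1/3}$.

*Conclusion.* Suppose that there are fewer than $q^{t/3}$ gates, and let $v$ be the output. By (5), some codeword $c$ causes no error at any gate. By induction through the circuit, $\tilde v(c)\ge v(c)\ge a$. Hence some $T$ with $|T|\le t$ has $\tilde v(T)\ge a$, and so
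$$\Pr[\tilde v(Y)\ge a]\ge\Pr[T\subseteq Y]\ge q^{-t/2}.$$

On the other hand, a union bound over codewords and sets of $3m$ coordinates gives
$$\Pr[v(Y)\ge a]\le q^m\,2^{4m}\,q^{-6m/5}\le q^{-m/10}.$$
If the event in (4) occurs at no gate, then $\tilde v(Y)\le v(Y)$ by induction. Therefore
$$\Pr[\tilde v(Y)\ge a]\le q^{-m/10}+q^{3t-m}<q^{-t/2},$$
which is a contradiction. □

**Proof of Theorem 2.** Use $5m$ variables $(u,z)\in\mathbb Z_q^m\times\mathbb Z_q^{4m}$, and let
$$\Psi(u,z)=\sum_{j=1}^{4m}\mathbb 1_{z_j\ne c_j(u)}.$$
This coordination graph is $24$-sparse. Apply Theorem 1, and identify $\Omega$ with the goals $g_{j,a}$ of the variables $z_j$. Given $D\subseteq\Omega$, consider the binary task $r$ whose undesirable goals are $\Omega\setminus D$.

Choosing $z_j\ne c_j(u)$ costs $2$ and gains at most $1$. So Theorem 1(ii) gives
$$V_r^*(\mathbf s)=-\tau-4m+\max_u|c(u)\cap D|.$$
A circuit with error at most $m/2$ therefore satisfies Lemma 9 with $a=-\tau-m/2$, and has at least $q^{t/3}$ gates.

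The world has at most $Cm$ agents, for an absolute constant $C\ge1$. Given large $n$ and $k\ge n^{41}$, take $m=\lfloor n/C\rfloor$ and $q=\lfloor\sqrt k\rfloor\ge m^{20}$. There are at most $10mq+n\le k$ goals and $O(m^2q^{72})$ cells. All the stated bounds now hold for a sufficiently small absolute $\varepsilon$. □

#### A.2.2 Arbitrary Inference

We use two standard results. By the sparsification lemma (Impagliazzo et al., 2001) and copying of variables, non-uniform ETH gives constants $\eta,c_0>0$ such that 3-SAT with at most $c_0$ occurrences per variable has no circuits of size $O(2^{\eta\nu})$. For $w$ a power of two, there is an acyclic network with $w$ inputs, $w$ outputs and $O(w\log w)$ two-by-two switches whose settings realise every permutation (Beneš, 1964).

**Proof of Theorem 3.** *The worlds.* Fix $w$, let $L\ge1$, and put $q=2^{4L}$. Take one variable for each input, output and switch of the network. Its value lists four $L$-bit words, one for each incident wire, with any unused words ignored. Let $\Psi$ count the wires whose two ends list different words. This is $4$-sparse.

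Theorem 1 gives a world that depends only on $w$ and $L$, with $O(w\log w)$ agents. For fixed $w$, it has $k=\Theta(q)$ goals and $O(k^{12})$ cells. Choose $w=\Omega(n/\log n)$ so that there are at most $n$ agents.

*The tasks.* Given a formula on $\nu$ variables, let $L=3c_0\lceil\nu/w\rceil$. Split its variables evenly into $w$ groups, one for each input. Split its clauses evenly into $w$ groups, one for each output. The occurrences of variables in clauses form a bipartite multigraph on these groups, of maximum degree at most $L$. By König's edge-colouring theorem, it splits into $L$ matchings. Extend each matching to a permutation, and choose switch settings that realise it.

Declare a value of a node, and its goal, desirable as follows.

- At a switch, each bit position $l$ must pass through according to the $l$th setting.
- At an input, there must be an assignment to its group of variables such that, whenever matching $l$ has an occurrence at this input, bit $l$ is the value of that occurrence's variable.
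- At an output, the bits, read as the values of the corresponding occurrences, must satisfy its group of clauses.

All other goals are desirable. A choice of desirable values with $\Psi=0$ exists exactly when the formula is satisfiable. By Theorem 1(ii), $V_D^*(\mathbf s)=-\tau$ in that case, and $V_D^*(\mathbf s)\le-\tau-1$ otherwise.

*The circuits.* A circuit as in (i) thus decides the formula. So does a circuit as in (ii): run its policy from $\mathbf s$ for $\tau+1$ steps, and test whether all agents have terminated with return $-\tau$. For fixed $n$, constructing $D$ and simulating the world increase the size by at most a factor $O(k^{c_1})$, where $c_1$ is an absolute constant.

Since $k=O(2^{12c_0\nu/w})$, we obtain satisfiability circuits of size $O(2^{\gamma\nu})$, where
$$\gamma=\frac{12c_0}{w}\Big(\frac{\varepsilon n}{\log n}+c_1\Big).$$
For small $\varepsilon$ and large $n$ we have $\gamma<\eta$, a contradiction. □

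#### A.2.3 Per-Agent Value Functions

**Proof of Theorem 4.** Apply Theorem 1, with $d=m=2$, to each of the $2^{q^2}$ functions $\psi:[q]^2\to\{0,1\}$, regarded as a single term. The resulting worlds have $O(q^6)$ cells. They share the integer $\tau$, the joint states $\mathbf s(z)$, and the number of agents $n_0$, which is independent of $q$.

By Theorem 1(iii), $V_0^*(\mathbf s(z))=-\tau-2\psi(z)$, so estimates with error less than $1$ determine $\psi$. As $z$ varies, only four agents change their start cells, and each uses $q$ cells. The mixer therefore reads at most $4q+n_0$ distinct table entries over all these states. Together with its parameters, these entries distinguish $2^{q^2}$ functions. Hence
$$(4q+n_0)\,b+q^2/2\ge q^2,$$
which is the stated bound. □
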